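\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tauu}{\overline{\tau}}
\newcommand{\taul}{\underline{\tau}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}

\title{A short proof of identifiability for Gaussian graphical models with sparsely connected latent variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When some variables of a sparse Gaussian graphical model are hidden, the precision matrix of the others splits into a sparse term and a low-rank term with sparse factors. \citet{vo2018} proved that a convex program combining the $\ell_1$ norm with an atomic gauge recovers both terms, provided the factors are flat enough and have disjoint supports. Their proof constructs a dual certificate block by block and then bounds the top eigenvalue of each of its principal submatrices of a given size.

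We give a self-contained proof of about one page. The gauge equals the trace wherever it is finite, and one explicit positive semidefinite matrix shows that any competing decomposition has a larger objective value. No dual optimum is constructed, no operator is inverted and no submatrix is examined. The result holds with the original constants and regularization parameter, and several of the original hypotheses turn out to be unnecessary.
\end{abstract}

\section{Introduction}

In a Gaussian model, the graph of conditional dependences can be read from the support of the precision matrix. Hiding a variable connects all of its neighbors to one another, so the graph of the observed variables mixes direct interactions with the effects of hidden causes. Telling them apart amounts to splitting a matrix into a sparse part and a low-rank part \citep{cpw2012}.

To find also which observed variables each hidden one acts on, \citet{vo2018} penalize the low-rank part with a gauge $\Omega$ whose atoms are rank-one matrices with $k$-sparse factors. Their main result (Theorem~2 of their paper) says that the resulting program has the true decomposition as its only solution.

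In this note, we prove that theorem by comparing objective values directly. The ingredients are the triangle inequality, the Cauchy--Schwarz inequality, the bound on eigenvalues by absolute row sums, and the fact that two positive semidefinite (p.s.d.) matrices have a nonnegative inner product. The same comparison yields their rank-one result (their Theorem~1).

Section~\ref{sec:related} discusses earlier proofs and the ideas we borrow. Section~\ref{sec:model} recalls the model and the gauge. The theorems are stated in Section~\ref{sec:id} and proved in Section~\ref{sec:proofs}.

\section{Related Work}
\label{sec:related}

Deterministic guarantees for sparse plus low-rank decomposition go back to \citet{cspw2011}, who build a dual certificate in the sum of two tangent spaces. \citet{vo2018} adapt this scheme to a gauge of \citet{rov2014}. They characterize its subdifferential, prove a uniqueness criterion, bound four incoherence measures and solve a linear system on each block. They then control all $k\times k$ principal submatrices of the certificate through a recursive partition and an analysis in four cases. We know of no later proof of their theorem.

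For the $\ell_1$ plus trace norm program, \citet{hkz2011} and \citet{cjsc2013} weakened the conditions of \citet{cspw2011}, again by constructing exact dual certificates. The work of \citet{hkz2011} is the closest to ours. Once $\Omega$ has been replaced by the trace, recovery of the pair could be deduced from their Theorem~2, whose conditions specialize to the range \eqref{eq:range} below. We therefore claim no new recovery range for the trace program. That route, however, leaves the construction and verification of the certificate inside the citation, whereas our argument eliminates them. We keep one elementary estimate from their analysis, the entrywise bound on $PZ+ZP-PZP$ in Section~\ref{sec:proofprop}. It is an adjoint form of their Lemma~1, and we reprove it.

Our other steps also have precedents. \citet{rov2014} observe that their nonsymmetric norm dominates the trace norm. Inequality \eqref{eq:sparse} is the usual start of null space arguments \citep{dh2001}. \citet{scpw2012} obtain p.s.d.\ certificates for factor analysis by compressing a diagonal matrix to the kernel of the low-rank term. That an approximate certificate can replace an exact one is an idea of \citet{gross2011}, used together with positivity by \citet{csv2013}. What we add is the reduction of the theorem to the trace program, and a closed-form test matrix, chosen separately for each competitor, that settles this program in one step.

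\subsection*{Notations}
For a matrix $A$, $\|A\|_1$ and $\|A\|_\infty$ are the entrywise norms and $\|A\|_{\op}$ is the operator norm. We write $\dotp{A}{B}=\tr(A^\top B)$, $I$ for the identity and $e_1,\dots,e_p$ for the canonical basis of $\RR^p$. A vector is $k$-sparse if it has at most $k$ nonzero entries, and $\sign(0)=0$.

\section{Latent Variables and the Gauge $\Omega$}
\label{sec:model}

Let $K=\Sigma^{-1}$ be the precision matrix of a Gaussian vector with $p$ observed coordinates $O$ and hidden coordinates $H$. By the Schur complement formula, $M:=-(\Sigma_{OO})^{-1}$ satisfies
\[
M=S^*+L^*,\qquad S^*=-K_{OO},\qquad L^*=K_{OH}K_{HH}^{-1}K_{HO}.
\]
If $K_{HH}$ is diagonal, each hidden variable contributes to $L^*$ one p.s.d.\ rank-one term, supported on its neighbors. This motivates the following penalty.

\begin{definition}[The gauge $\Omega$]
An atomic decomposition of $L\in\RR^{p\times p}$ is a finite sum $L=\sum_j c_jx_jx_j^\top$ with $c_j>0$ and $k$-sparse unit vectors $x_j$. The gauge $\Omega(L)$ is the infimum of $\sum_j c_j$ over these decompositions, and is $+\infty$ if there is none.
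\end{definition}

\begin{lemma}
\label{lem:trace}
If $\Omega(L)<\infty$, then $L\succeq0$ and $\Omega(L)=\tr(L)$.
\end{lemma}

\section{Identifiability of $S^*$, of $L^*$ and of its factors}
\label{sec:id}

From now on $M=S^*+L^*$, where $S^*$ is any symmetric matrix and $L^*\succeq0$. For $\gamma>0$, we consider the program of \citet{vo2018},
\begin{equation}
\label{pb:main}
\min_{S,L}\ \gamma\|S\|_1+\Omega(L)\quad\text{s.t.}\quad S+L=M,
\end{equation}
together with its relaxation
\begin{equation}
\label{pb:trace}
\min_{S,L}\ F(S,L):=\gamma\|S\|_1+\tr(L)\quad\text{s.t.}\quad S+L=M,\quad L\succeq0.
\end{equation}
The two coincide when $k=p$.

\begin{assumption}
\label{as:disjoint}
We have $L^*=\sum_{i=1}^r s_iu^i{u^i}^\top$, where $s_i>0$ and the $u^i$ are unit vectors whose supports $I_i$ are pairwise disjoint and of size $k$.
\end{assumption}

Let $\tauu$ be any number with $\|u^i\|_\infty^2\le\tauu/k$ for all $i$, and let $k_0$ be the largest number of nonzero entries in a row of $S^*$. We take $k_0\ge1$. This is implicit in the original analysis, which divides by $k_0$, and automatic in the graphical model, where $K_{OO}$ has a positive diagonal. Appendix~\ref{app:zero} settles the remaining case $S^*=0$.

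We begin with the rank-one statement.

\begin{theorem}[one rank-one block]
\label{th:one}
Let $L^*=suu^\top$ with $s>0$, $\|u\|_2=1$ and $\|u\|_\infty^2\le\tauu/p$. Suppose that $\alpha:=k_0\sqrt{2\tauu/p}$ satisfies $\alpha+\frac{\alpha^2}{2k_0}<\frac13$. Then the range
\begin{equation}
\label{eq:interval}
\frac{\tauu}{p}\,\frac1{1-3\alpha}\le\gamma<\frac1{k_0}\,\frac{1-k_0\tauu/p}{1+\alpha}
\end{equation}
is nonempty, and throughout it $(S^*,L^*)$ is the unique optimum of \eqref{pb:trace}.
\end{theorem}

The main theorem allows any number of blocks.

\begin{theorem}[several sparse rank-one blocks]
\label{th:two}
Suppose that Assumption~\ref{as:disjoint} holds, that $k_0\le\frac17\sqrt k$ and that $\tauu\le2$. Set
\[
\alpha:=k_0\sqrt{2\tauu/k},\qquad \mu:=(1-3\alpha)^{-1},\qquad \gamma:=\mu\tauu/k.
\]
Then $(S^*,L^*)$ is the unique optimum of \eqref{pb:main}, and also of \eqref{pb:trace}. Moreover, $\sum_i s_iu^i{u^i}^\top$ is the only atomic decomposition of $L^*$, up to reordering and merging proportional terms.
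\end{theorem}

\citet{vo2018} assume in addition that $\taul:=2-\tauu$ satisfies $\kappa\tauu^2k_0/k<\taul\le1$ for some $\kappa>16\mu$, that $(u^i_j)^2\ge\taul/k$ for $j\in I_i$, and that $k>Ck_0$ for a suitable constant $C$. Theorem~\ref{th:two} needs none of these conditions, so it contains their statement, with any choice of $C$.

\subsection{An informal motivation for a direct comparison}

A competitor $L=L^*+\Delta$ can lower the $\ell_1$ term only on the support of $S^*$, and it pays in full everywhere else. Since this support has at most $k_0$ entries per row, a p.s.d.\ perturbation $\Delta$ puts an $\ell_1$ mass of at most $k_0\tr(\Delta)$ on it. For small $\gamma$, the increase of the trace then outweighs the gain. In general $\Delta$ is p.s.d.\ only on the kernel of $L^*$. But the projector on this kernel is entrywise close to the identity, so the same reasoning holds up to a small multiple of $\|\Delta\|_1$.

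\subsection{Growth of the objective and uniqueness of the factors}

Let $P$ be the orthogonal projector onto the range of $L^*$. The next inequality is valid for every $L^*\succeq0$.

\begin{proposition}
\label{prop:growth}
Let $\theta\ge\|P\|_\infty$ and $0\le t\le\min(2\gamma,1/k_0)$. Every feasible pair $(S,L)$ of \eqref{pb:trace} satisfies
\[
F(S,L)-F(S^*,L^*)\ \ge\ c(t)\,\|L-L^*\|_1,\qquad c(t):=t-\gamma-\theta(1+3tk_0).
\]
In particular, if $c(t)>0$, then $(S^*,L^*)$ is the unique optimum of \eqref{pb:trace}.
\end{proposition}

Theorem~\ref{th:two} uses only $t=2\gamma$. The sparsity of the atoms matters only for reading the factors off $L^*$.

\begin{lemma}
\label{lem:atoms}
Under Assumption~\ref{as:disjoint}, if $\dotp{I-P}{L}=0$, then each vector $x_j$ in an atomic decomposition of $L$ equals $\pm u^i$ for some $i$.
\end{lemma}

\section{Proofs of main theorems}
\label{sec:proofs}

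We prove Proposition~\ref{prop:growth} and then substitute the parameters of Theorems~\ref{th:two} and~\ref{th:one}. The two lemmas take a few lines each and are checked in Appendix~\ref{app:lemmas}.

\subsection{Proof of Proposition~\ref{prop:growth}}
\label{sec:proofprop}

Let $\Delta:=L-L^*=S^*-S$. Define $Z_{ab}:=\sign(\Delta_{ab})$ if $S^*_{ab}\neq0$, and $Z_{ab}:=0$ otherwise. The difference $|S_{ab}|-|S^*_{ab}|$ is at least $-|\Delta_{ab}|$ on the support of $S^*$ and equals $|\Delta_{ab}|$ elsewhere, so
\begin{equation}
\label{eq:sparse}
\|S\|_1-\|S^*\|_1\ \ge\ \|\Delta\|_1-2\dotp{Z}{\Delta}.
\end{equation}

The matrix $Z$ is symmetric with absolute row sums at most $k_0$. Hence $\|Z\|_{\op}\le k_0$ and, since $tk_0\le1$,
\[
W:=(I-P)(I-tZ)(I-P)\succeq0.
\]
As $WL^*=0$ and $L\succeq0$, we have $\dotp{W}{\Delta}=\dotp{W}{L}\ge0$. Expanding the product gives
\[
W=I-tZ-R,\qquad R:=P-t\,(PZ+ZP-PZP).
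\]
Each entry of $PZ$ or $ZP$ is a signed sum of at most $k_0$ entries of $P$, so it is at most $k_0\theta$ in absolute value. The same bound holds for $PZP$, because
\[
|(PZP)_{ab}|\le\|Z\|_{\op}\|Pe_a\|_2\|Pe_b\|_2\le k_0\sqrt{P_{aa}P_{bb}}\le k_0\theta.
\]
Thus $\|R\|_\infty\le\theta(1+3tk_0)$, and $\dotp{W}{\Delta}\ge0$ yields
\begin{equation}
\label{eq:lowrank}
\tr(\Delta)\ \ge\ t\dotp{Z}{\Delta}-\theta(1+3tk_0)\|\Delta\|_1.
\end{equation}
Adding $\gamma$ times \eqref{eq:sparse} to \eqref{eq:lowrank}, we obtain
\[
F(S,L)-F(S^*,L^*)\ \ge\ \big(\gamma-\theta(1+3tk_0)\big)\|\Delta\|_1-(2\gamma-t)\dotp{Z}{\Delta}.
\]
The result follows from $t\le2\gamma$ and $\dotp{Z}{\Delta}\le\|\Delta\|_1$. \qed

\subsection{Proof of Theorem~\ref{th:two}}

The supports being disjoint, $P=\sum_iu^i{u^i}^\top$ and $\|P\|_\infty\le\theta:=\tauu/k$. The hypotheses give $0<\alpha\le\frac27$, so $0<\mu\le7$. Also $2k_0\theta\le2k_0^2\theta=\alpha^2$. Therefore $2\gamma k_0\le\mu\alpha^2\le\frac47$, and $t=2\gamma$ is allowed in Proposition~\ref{prop:growth}. Since $\gamma-\theta=3\alpha\gamma$,
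\begin{equation}
\label{eq:margin}
c(2\gamma)=\gamma-\theta-6\gamma k_0\theta\ \ge\ 3\alpha(1-\alpha)\gamma\ >\ 0.
\end{equation}
So $(S^*,L^*)$ is the unique optimum of \eqref{pb:trace}.

By Lemma~\ref{lem:trace}, every feasible pair of \eqref{pb:main} with finite objective is feasible for \eqref{pb:trace}, with the same objective value. The pair $(S^*,L^*)$ is one of them by Assumption~\ref{as:disjoint}, so it is also the unique optimum of \eqref{pb:main}.

Finally, by Lemma~\ref{lem:atoms}, an atomic decomposition of $L^*$ involves only the atoms $u^i{u^i}^\top$, and the total weight of the $i$th one must be ${u^i}^\top L^*u^i=s_i$. \qed

\subsection{Proof of Theorem~\ref{th:one}}

Here $P=uu^\top$. Take $\theta:=\tauu/p$ and put $\varepsilon:=k_0\theta=\alpha^2/(2k_0)$, so that $\alpha+\varepsilon<\frac13$. Multiplied by $k_0$, the endpoints of \eqref{eq:interval} are $\frac{\varepsilon}{1-3\alpha}<\frac13$ and $\frac{1-\varepsilon}{1+\alpha}>\frac12$. The range is thus nonempty.

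Let $\gamma$ belong to it. If $2\gamma k_0\le1$, take $t=2\gamma$. Then \eqref{eq:margin} holds again, because $\gamma-\theta\ge3\alpha\gamma$ and $2k_0\theta\le\alpha^2$. Otherwise take $t=1/k_0$, for which
\[
k_0\,c(t)=1-4\varepsilon-\gamma k_0>1-4\varepsilon-\frac{1-\varepsilon}{1+\alpha}=\frac{\alpha-\varepsilon(3+4\alpha)}{1+\alpha}>0,
\]
since $\varepsilon\le\alpha^2/2<\alpha/6$ and $3+4\alpha<6$. In both cases Proposition~\ref{prop:growth} gives uniqueness. \qed

\section{Conclusion}

Both identifiability theorems of \citet{vo2018} follow from one inequality, obtained by testing a competitor against the matrix $(I-P)(I-tZ)(I-P)$. With $t=\min(2\gamma,1/k_0)$, this inequality shows more generally that \eqref{pb:main} recovers $(S^*,L^*)$ whenever $\Omega(L^*)<\infty$, $\|P\|_\infty\le\theta$,
\begin{equation}
\label{eq:range}
k_0\theta<\frac18\qquad\text{and}\qquad\frac{\theta}{1-6k_0\theta}<\gamma<\frac1{k_0}-4\theta.
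\end{equation}
For disjoint blocks, this permits any $k_0<k/(8\tauu)$, instead of $k_0$ of order $\sqrt k$. It also covers recovery of the pair for overlapping blocks, although Lemma~\ref{lem:atoms} then no longer applies to the factors.

In this whole regime the semidefinite program \eqref{pb:trace} succeeds as well. The advantage of $\Omega$ over the trace that \citet{vo2018} observe on finite samples therefore calls for a different analysis.

\appendix

\section{Supplementary material}
\label{app:lemmas}

\subsection*{Proof of Lemma~\ref{lem:trace}}
Any atomic decomposition $L=\sum_jc_jx_jx_j^\top$ is a sum of p.s.d.\ matrices, and taking traces gives $\sum_jc_j=\tr(L)$. \qed

\subsection*{Proof of Lemma~\ref{lem:atoms}}
We have $0=\dotp{I-P}{L}=\sum_jc_j\|(I-P)x_j\|_2^2$, so each $x_j$ is a linear combination of the $u^i$. Two nonzero coefficients would give $x_j$ at least $2k$ nonzero entries. Being a $k$-sparse unit vector, $x_j$ is therefore some $\pm u^i$. \qed

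\section{The degenerate case $S^*=0$}
\label{app:zero}

This case does not arise from a graphical model, and we treat it only for completeness. If $k_0=0$, the parameters of Theorem~\ref{th:two} become $\alpha=0$ and $\gamma=\tauu/k$. Note that $\tauu\ge1$, since the $u^i$ are unit vectors.

\begin{claim}
Under Assumption~\ref{as:disjoint} with $r\ge1$, $S^*=0$ and $\gamma=\tauu/k$, the pair $(0,L^*)$ is an optimum of \eqref{pb:main}. It is the only one if and only if $\tauu>1$.
\end{claim}

\begin{proof}
Let $(S,L)$ be feasible with $\Omega(L)<\infty$, and let $\Delta=L-L^*$. Since $\|P\|_\infty\le\gamma$, the excess objective value is
\[
g:=\gamma\|\Delta\|_1+\dotp{P}{\Delta}+\dotp{I-P}{L}\ \ge\ \dotp{I-P}{L}\ \ge\ 0.
\]
If $g=0$, Lemma~\ref{lem:atoms} gives $\Delta=\sum_id_iu^i{u^i}^\top$ for some real $d_i$, and so
\[
0=g=\sum_i\big(d_i+\gamma\|u^i\|_1^2\,|d_i|\big).
\]
Now $\sqrt\gamma\,\|u^i\|_1\ge\|u^i\|_2^2=1$, with equality exactly when $(u^i_j)^2=\gamma$ for all $j\in I_i$, that is, when $\tauu=1$. If $\tauu>1$, all the $d_i$ must vanish. If $\tauu=1$, the pair $(L^*,0)$ has the same objective value as $(0,L^*)$.
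\end{proof}

\end{document}
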